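# A Derivative-Free Algorithm of Nearly Optimal Complexity for Monotone Equations with Large Outlying Singular Values, with an Application to Symmetric Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how the Byrd–Nocedal measure function governs the number of evaluations needed to solve a nonlinear system. Suppose that, at every point, the singular values $s_j$ of the Jacobian are at least $\mu$ and satisfy $\sum_j\ln^+(s_j/L)\le\Psi$. Up to a constant factor in $L$, the second condition says that some direction matrix of measure at most $n+\Psi$ reduces the norm of the Jacobian to $L$. This matrix is unknown and may change from point to point. Put $\kappa=L/\mu$. For monotone systems, we give a deterministic algorithm that reduces a given bound on the distance to the solution by a factor $\epsilon$ in $O((1+\Psi)\kappa\ln(1/\epsilon))$ evaluations, in any dimension. For $\kappa\ge162$, $\epsilon\le1/64$ and large dimension, this is optimal up to a factor $O(\ln(\kappa(1+\Psi)))$, even for randomized algorithms that receive all derivatives. Large outliers therefore multiply the worst-case cost, whereas for linear strongly monotone systems they only add to it. For indefinite symmetric systems whose eigenvalues outside $[-L,L]$ have one fixed sign, we obtain the upper bound $O((1+\Psi)\kappa^2\ln(\kappa/\epsilon))$. Only evaluations are counted.

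**Keywords:** measure function; monotone equations; symmetric systems; derivative-free method; oracle complexity

**MSC:** 65H10; 90C30; 90C60

## 1. Introduction

We study the system

$$G(x)=0,\qquad x\in R^n,\tag{1}$$

where $G:R^n\to R^n$ has a continuous Jacobian $J(x)$ and only values of $G$ are available. The system is *symmetric* if $J(x)=J(x)^T$ for all $x$. It is *$\mu$-strongly monotone* if $\langle G(x)-G(y),x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y$, and *monotone* if this holds with $\mu=0$. The optimality system of a convex–concave saddle point problem is symmetric, and it becomes monotone when one block of equations changes sign.

Many derivative-free methods for symmetric systems descend from Li and Fukushima [2]. Sabi'u et al. [1] proposed a conjugate gradient (CG) method of this kind. One of their parameter choices minimizes the measure function of Byrd and Nocedal [3],

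$$\varphi(Q)=\operatorname{tr}Q-\ln\det Q,$$

over a family of search direction matrices. They give an asymptotic convergence theorem, but no relation between the measure and the amount of work. This raises the question of what a direction matrix of small measure is worth for a nonlinear system.

Let $s_1(J)\ge\dots\ge s_n(J)$ be the singular values of $J$, let $\ln^+=\max\{\ln,0\}$, and define

$$\psi_L(J)=\sum_j\ln^+\frac{s_j(J)}{L}=\max_{0\le l\le n}\ \ln\prod_{j\le l}\frac{s_j(J)}L.\tag{2}$$

If at most $q$ singular values exceed $L$ and none exceeds $\Lambda\ge L$, then $\psi_L(J)\le q\ln(\Lambda/L)$. Lemma 1 shows that, up to a factor $e$ in $L$, the number $n+\psi_L(J)$ is the least measure of a symmetric positive definite $Q$ with $\|JQ\|\le L$. We assume

$$s_n(J(x))\ge\mu,\qquad \psi_L(J(x))\le\Psi\qquad\text{for all }x\in R^n,\tag{3}$$

with known $0<\mu\le L$ and $\Psi\ge0$, and put $\kappa=L/\mu$. We assume nothing about the singular vectors or the modulus of continuity of $J$.

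By the Hadamard–Lévy theorem [4], the first condition in (3) makes $G$ a diffeomorphism of $R^n$, and hence

$$\|G(x)-G(y)\|\ge\mu\|x-y\|.\tag{4}$$

Thus (1) has a unique solution $x^*$. Given $x_0$, a bound $R\ge\|x_0-x^*\|$ and $0<\epsilon\le1/2$, we call $x$ an *$\epsilon$-solution* if $\|x-x^*\|\le\epsilon R$. One may always take $R=\|G(x_0)\|/\mu$.

For linear systems, the benefit of a clustered spectrum is classical. See Axelsson and Lindskog [5] for outliers, Kaporin [6] for trace and determinant bounds, and Moret [7] for singular value bounds. For nonlinear monotone systems, dimension-free bounds such as Nemirovski's [8] involve the Lipschitz constant of $G$, which under (3) can be $Le^\Psi$. Cutting plane methods depend only logarithmically on this constant, but polynomially on $n$ [9,10].

For minimization, Liu et al. [11] exploit spectral decay for quadratics and for functions with a Lipschitz Hessian. Kelner et al. [12] treat different scales lying in fixed orthogonal subspaces, and Gladin [13] gives a cutting plane method that discovers its working subspace. For indefinite symmetric systems, Su, Zhang and Zhao [14] recently obtained a dimension-free bound that is quadratic in the full condition number. Under (3), this factor can be $e^{2\Psi}\kappa^2$.

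We prove the following bounds under (3).

| Systems | Evaluations for an $\epsilon$-solution | Result |
|---|---|---|
| Monotone | $O((1+\Psi)\kappa\ln(1/\epsilon))$ | Theorem 1 |
| Symmetric, $J\succeq-LI$ | $O((1+\Psi)\kappa^2\ln(\kappa/\epsilon))$ | Theorem 2 |
| Linear, $\mu$-strongly monotone | $O(\Psi+\kappa\ln(\kappa/\epsilon))$ | Proposition 1 |
| $\mu$-strongly monotone, with $\kappa\ge162$, $\epsilon\le1/64$, $n$ large | $\Omega\big(\big(1+\frac{\Psi}{\ln(\kappa(1+\Psi))}\big)\kappa\ln(1/\epsilon)\big)$ | Theorem 3 |

The first two bounds replace exponential dependence on $\Psi$ by linear dependence. The last two show that the product $\Psi\kappa$ is unavoidable, up to a logarithm, and that it is caused by nonlinearity.

Section 2 describes the algorithm, and Section 3 proves the upper bounds. Section 4 compares linear and nonlinear worst cases. Section 5 states what remains open.

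## 2. A Derivative-Free Algorithm with Two Choices

We first record some properties of (2). We use the standard inequalities $s_j(A+B)\le\|A\|+s_j(B)$ and $s_j(ABC)\le\|A\|s_j(B)\|C\|$.

**Lemma 1.**

*(a) If $Q$ is symmetric positive definite and $\|JQ\|\le L$, then $\psi_{eL}(J)\le\varphi(Q)-n$. Some such $Q$ satisfies $\varphi(Q)-n\le\psi_L(J)$.*

*(b) If $s_j(A)\le a+bs_j(B)$ for all $j$, with $a\ge0$ and $b>0$, then $\psi_{a+bL}(A)\le\psi_L(B)$.*

*(c) If $J_V$ is the compression of $J$ to a subspace $V$ of dimension $l$, and $\nu>0$, then $|\det(I+J_V/\nu)|\le\exp(\psi_L(J)+lL/\nu)$.*

**Proof.** For (a), let $q_1\le\dots\le q_n$ be the eigenvalues of $Q$. Then $s_j(J)\le L/q_j$, and $\ln^+(1/(eq))\le q-1-\ln q$ for all $q>0$. This gives the first claim. For the second, let $Q$ have the right singular vectors of $J$ as eigenvectors, with eigenvalues $L/\max\{L,s_j(J)\}$.

Part (b) follows from $a+bs\le(a+bL)\max\{1,s/L\}$. The same inequality, applied to $s_j(I+J_V/\nu)\le1+s_j(J)/\nu$, gives (c). □

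The iteration has the form $x_{k+1}=x_k+t_kh_k$, and all steps have the same length $d$. The direction $h_k$ is built from $m$ evaluations.

### 2.1. The First Choice: The Trial Points

Let $\gamma$ be the Gaussian measure with mean $x_k$ and covariance $\sigma^2I$, where $\sigma=4d/\sqrt m$. Starting with $P_0=R^n$, define for $i=1,\dots,m$

$$y_i=\frac1{\gamma(P_{i-1})}\int_{P_{i-1}}x\,d\gamma(x),\qquad G_i=G(y_i),\qquad P_i=\{x\in P_{i-1}:\langle G_i,x-y_i\rangle\le0\}.\tag{5}$$

This is the center of gravity rule [9] with a Gaussian weight. The set $P_{i-1}$ is invariant under translations orthogonal to $G_1,\dots,G_{i-1}$. Hence $y_i-x_k$ lies in the span of these vectors, and the integral reduces to dimension less than $m$.

### 2.2. The Second Choice: The Weights

We choose $\eta$ in the unit simplex of $R^m$ to minimize

$$E(\eta)=\sum_i\eta_i\langle G_i,y_i-x_k\rangle+d\Big\|\sum_i\eta_iG_i\Big\|=\max_{\|u-x_k\|\le d}\sum_i\eta_i\langle G_i,y_i-u\rangle.\tag{6}$$

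These weights form an accuracy certificate in the sense of Nemirovski, Onn and Rothblum [10]. The resulting step is related to the hyperplane projection step of Solodov and Svaiter [15].

**Algorithm 1.**

- **Step 0.** Take $x_0$, $R>0$ and positive integers $m,N$. Put $d=R/\sqrt N$ and $k=0$.
- **Step 1.** Compute the trial points (5). If some $G_i=0$, return $y_i$.
- **Step 2.** Minimize (6). Put $h_k=-\sum_i\eta_iG_i$ and $\bar y_k=\sum_i\eta_iy_i$. If $h_k=0$, return $\bar y_k$.
- **Step 3.** Put $t_k=d/\|h_k\|$ and $x_{k+1}=x_k+t_kh_k$.
- **Step 4.** If $k=N-1$, return $\sum_jt_j\bar y_j/\sum_jt_j$. Otherwise increase $k$ by one and repeat from Step 1.

The algorithm makes at most $mN$ evaluations and stores $O(m)$ vectors of length $n$.

## 3. Global Convergence

**Assumption 1.** *$G$ is monotone, $\psi_L(J(x))\le\Psi$ for all $x$, and $m=\lceil1024(\Psi+2)\rceil$.*

We use two known facts.

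- A continuous strongly monotone map of a Euclidean space to itself is bijective [4].
- Under a log-concave probability density, every closed half-space containing the mean has probability at least $1/e$. This is Grünbaum's inequality in the form given by Lovász and Vempala [16].

The first lemma says that $G$ has small increments on a set of perturbations whose probability is not too small.

**Lemma 2.** *Let Assumption 1 hold. Fix $z\in R^n$, numbers $\nu,\tau>0$ and a subspace $V$ of dimension $l\ge1$. Let $p(v)$ be the orthogonal projection of $G(z+v)-G(z)$ onto $V$. If $v$ is a centered Gaussian vector in $V$ with covariance $\tau^2I$, then*

$$\|v\|^2+\|p(v)\|^2/\nu^2\le2l\tau^2$$

*with probability at least $\frac12\exp(-\Psi-lL/\nu)$.*

**Proof.** The map $\Theta(v)=v+p(v)/\nu$ is strongly monotone and continuously differentiable, so it is a diffeomorphism of $V$. Since $\langle p(v),v\rangle\ge0$,

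$$\|\Theta(v)\|^2\ge\|v\|^2+\|p(v)\|^2/\nu^2.$$

In particular, the Gaussian density at $\Theta(v)$ is at most the density at $v$. Let $B=\{v\in V:\|v\|^2\le2l\tau^2\}$. Markov's inequality, a change of variables and Lemma 1(c) give

$$\tfrac12\le\Pr(B)\le e^{\Psi+lL/\nu}\Pr(\Theta^{-1}(B)).$$

Every point of $\Theta^{-1}(B)$ satisfies the stated inequality. □

**Lemma 3.** *Under Assumption 1, the weights chosen in Step 2 satisfy $E(\eta)\le C_0Ld^2$, where $C_0=5\cdot10^6$.*

**Proof.** Translate so that $x_k=0$. Put

$$\nu=2048L,\qquad\lambda=150\nu,\qquad\delta=15\lambda d^2\le C_0Ld^2.$$

Grünbaum's inequality, applied to both sides of each cut, gives

$$e^{-i}\le\gamma(P_i)\le(1-1/e)^i.\tag{7}$$

By Jensen's inequality,

$$e^{\|y_i\|^2/\sigma^2}\le\frac1{\gamma(P_{i-1})}\int_{R^n} e^{\langle y_i,x\rangle/\sigma^2}d\gamma(x)\le e^{m+\|y_i\|^2/(2\sigma^2)}.$$

Hence $\|y_i\|\le\sigma\sqrt{2m}\le6d$.

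Suppose that $\min E>\delta$. The minimax theorem then provides $u$ with

$$\|u\|\le d,\qquad\langle G_i,u-y_i\rangle\le-\delta\quad\text{for all }i.\tag{8}$$

We show that $\gamma(P_m)$ is then too large for (7).

Let $z$ solve $G(z)+\lambda z=0$, and let $V=\operatorname{span}\{z,G_1,\dots,G_m\}$. This space contains every $y_i$ and has dimension at most $2m$. Projecting $u$ onto $V$ preserves (8), so we may assume $u\in V$. Define

$$\ell=\max\{\|z\|,24d\},\qquad\alpha=d/\ell\le1/24,\qquad\tau=\sigma/\alpha=4\ell/\sqrt m.$$

Take $v$ and $p$ as in Lemma 2. Let $A\subset V$ be the set on which

$$\|v\|\le8\ell,\qquad\|p(v)\|\le8\nu\ell,\qquad\langle z,v\rangle\ge-\|z\|\ell/4.$$

By Lemma 2, the first two conditions hold together with probability at least $\frac12e^{-\Psi-m/1024}\ge2e^{-m/512}$. The third fails with probability at most $e^{-\ell^2/(32\tau^2)}=e^{-m/512}$. Therefore $\Pr(A)\ge e^{-m/512}$.

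Let $v\in A$. Using monotonicity, $z+v-y_i\in V$ and $\|y_i\|\le\ell/4$, we get

$$\begin{aligned}
\langle G_i,z+v-y_i\rangle&\le\langle-\lambda z+p(v),\,z+v-y_i\rangle\\
&\le-\lambda\|z\|^2+\tfrac12\lambda\|z\|\ell+74\nu\ell^2\\
&\le\lambda(\ell-\|z\|)(\ell/2+\|z\|).
\end{aligned}$$

The last expression vanishes if $\ell=\|z\|$. Otherwise $\ell=24d$, and it is at most $\frac9{16}\lambda\ell^2=324\lambda d^2\le23\delta$.

Put $c=(1-\alpha)u+\alpha z$, so that $\|c\|\le2d$. Together with (8), the preceding bound yields

$$\langle G_i,c+\alpha v-y_i\rangle\le-(1-\alpha)\delta+23\alpha\delta\le0.$$

Thus $c+\alpha A\subset P_m$.

Let $\gamma_V$ be the marginal of $\gamma$ on $V$. Then $\gamma(P_m)=\gamma_V(P_m\cap V)$ and $\gamma_V(\alpha A)=\Pr(A)$. By the Cauchy–Schwarz inequality,

$$\gamma_V(\alpha A)^2=\Big(\int_{c+\alpha A}e^{\langle c,x\rangle/\sigma^2-\|c\|^2/(2\sigma^2)}d\gamma_V(x)\Big)^2\le\gamma_V(c+\alpha A)\,e^{\|c\|^2/\sigma^2}.$$

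Since $\|c\|^2/\sigma^2\le m/4$, we obtain $\gamma(P_m)\ge e^{-m/4-m/256}$. This contradicts (7), because $1-1/e<e^{-0.45}$. □

**Lemma 4.** *Under Assumption 1, Algorithm 1 returns a convex combination $\bar x=\sum_j\omega_jy_j$ of evaluated points such that*

$$\sum_j\omega_j\langle G(y_j),y_j-u\rangle\le\frac{C_0LR^2}N\qquad\text{whenever }\|u-x_0\|\le R.$$

**Proof.** Put $\delta=C_0Ld^2$, and at iteration $k$ write $\Delta_k=\sum_i\eta_i\langle G_i,y_i-u\rangle$. Lemma 3 gives

$$\Delta_k\le\delta-d\|h_k\|-\langle h_k,x_k-u\rangle.$$

This proves the claim if the algorithm stops in Step 2. If it stops in Step 1, the claim is trivial. Otherwise, for every $k$,

$$\|x_{k+1}-u\|^2\le\|x_k-u\|^2-d^2-2t_k(\Delta_k-\delta).$$

Summing gives $2\sum_kt_k(\Delta_k-\delta)\le R^2-Nd^2=0$, which is the claim. □

**Theorem 1.** *Let $G$ be monotone and satisfy (3). Algorithm 1, with the regularization and restarts described in the proof, finds an $\epsilon$-solution in at most*

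$$\lceil1024(\Psi+2)\rceil\,\lceil128C_0\kappa\rceil\,\lceil\log_2(1/\epsilon)\rceil=O\big((1+\Psi)\kappa\ln(1/\epsilon)\big)$$

*evaluations of $G$.*

**Proof.** Let $\tilde G(x)=G(x)+\frac\mu4(x-x_0)$, and let $z$ be its zero. Monotonicity of $G$ gives $\langle x_0-z,z-x^*\rangle\ge0$, so $\|z-x_0\|\le R$. By (4),

$$\|z-x^*\|\le\|G(z)\|/\mu\le R/4.$$

By Lemma 1(b), $\tilde G$ satisfies Assumption 1 with $2L$ in place of $L$. Apply Algorithm 1 to $\tilde G$ with $N=\lceil128C_0\kappa\rceil$. Strong monotonicity, Jensen's inequality and Lemma 4 with $u=z$ give

$$\frac\mu4\|\bar x-z\|^2\le\sum_j\omega_j\langle\tilde G(y_j),y_j-z\rangle\le\frac{\mu R^2}{64}.$$

Hence $\|\bar x-x^*\|\le R/2$. Replace $(x_0,R)$ by $(\bar x,R/2)$ and repeat. □

We now pass to symmetric systems, which need not be monotone or have any convex–concave splitting. Su, Zhang and Zhao [14] descend on a merit function that pairs a lower and an upper Moreau envelope. Large positive eigenvalues force a tiny parameter in the upper envelope. We therefore adapt their idea using two lower envelopes, in the manner of the D-gap function [17].

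**Theorem 2.** *Let $J(x)$ be symmetric and satisfy (3), and let $J(x)\succeq-LI$ for all $x$. Then an $\epsilon$-solution can be found deterministically in $O((1+\Psi)\kappa^2\ln(\kappa/\epsilon))$ evaluations of $G$. The same holds if $J(x)\preceq LI$ for all $x$.*

**Proof.** The second case follows from the first by replacing $G$ with $-G$.

*The merit function.* Write $G=\nabla f$ and put $a=1/(4L)$. For $a\le t\le2a$, let

$$f_t(x)=\min_z\Big\{f(z)+\frac{\|z-x\|^2}{2t}\Big\}.$$

The objective is strongly convex. Denote its minimizer by $z_t=z_t(x)$, and put $p_t=G(z_t)=(x-z_t)/t$. Differentiation, with $J$ evaluated at $z_t$, gives

$$\nabla f_t=p_t,\qquad\partial_tf_t=-\tfrac12\|p_t\|^2,\qquad D_xp_t=J(I+tJ)^{-1},\qquad\partial_tp_t=-J(I+tJ)^{-1}p_t.$$

Since $tJ\succeq-I/2$, we have $\|J(I+tJ)^{-1}\|\le1/t$. Consequently, $p_t$ is $(1/t)$-Lipschitz in $x$, $z_t$ is 2-Lipschitz in $x$, and

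$$(a/t)\|p_a\|\le\|p_t\|\le(t/a)\|p_a\|.$$

Define $g=a(f_a-f_{2a})=\frac a2\int_a^{2a}\|p_t\|^2dt$ and $\varrho=a\|p_a\|$. Then

$$\varrho^2/4\le g\le2\varrho^2,\qquad\nabla g=a(p_a-p_{2a})=(x-z_a)-\tfrac12(x-z_{2a}),\tag{9}$$

and $\nabla g$ is $\frac32$-Lipschitz. Since $z_a-z_{2a}=ap_a-2\nabla g$, inequality (4) gives $\|\nabla g\|\ge a\mu(\varrho-2\|\nabla g\|)$. Hence $\|\nabla g\|\ge\varrho/(6\kappa)$, and

$$\|\nabla g\|^2\ge g/(72\kappa^2).\tag{10}$$

Also, $p_a(x^*)=0$ implies $\varrho(x_0)\le R$. Using (4) and (9), we obtain

$$g(x_0)\le2R^2,\qquad\|x-x^*\|\le(1+4\kappa)\varrho(x)\le10\kappa\sqrt{g(x)}.\tag{11}$$

*One phase.* Suppose that $g(x)\le B^2$, and put $\delta=B/(24\kappa)$. Compute $z_a$ and $z_{2a}$ to within $\delta/2$. Formula (9) then yields $w$ with $\|w-\nabla g(x)\|\le\delta$. The step $x^+=x-w/2$ satisfies

$$g(x^+)\le g(x)-\tfrac14\|\nabla g(x)\|^2-\tfrac1{16}\|w\|^2+\tfrac14\delta^2.\tag{12}$$

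By (10), after $N=\lceil600\kappa^2\rceil$ such steps,

$$g\le e^{-600/288}B^2+72\kappa^2\delta^2\le B^2/4.$$

Summing (12) also gives

$$\sum\|w\|^2\le16B^2+4N\delta^2=O(\kappa^2\delta^2).\tag{13}$$

*The cost.* The point $z_t(x)$ is the zero of $z\mapsto G(z)+(z-x)/t$. This map is $L$-strongly monotone, and its Jacobian has $\psi_{5L}\le\Psi$ by Lemma 1(b). Theorem 1 therefore applies to it with $\kappa$ replaced by 5.

At the first step of a phase we start from $x$, which is within $4\varrho\le8B$ of both targets. This costs $O((1+\Psi)\ln(2\kappa))$ evaluations. At later steps we start from the previous approximations. They are within $\delta/2+\|w\|$ of the new targets, where $w$ belongs to the preceding step. The cost is

$$O\big((1+\Psi)\ln(2+\|w\|/\delta)\big)=O\big((1+\Psi)(1+\|w\|^2/\delta^2)\big).$$

By (13), a phase costs $O((1+\Psi)\kappa^2)$ evaluations. Each phase halves $B$, so by (11) it suffices to run $O(\ln(\kappa/\epsilon))$ phases. □

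## 4. Worst-Case Test Problems

We test Theorem 1 against worst cases rather than numerical examples. In this section $x_0=0$.

### 4.1. Linear Problems

The next estimate, in the spirit of [5,7], shows that outliers have an additive cost for linear systems, even without symmetry.

**Proposition 1.** *Let $G(x)=Jx-b$ be $\mu$-strongly monotone, with $\psi_L(J)\le\Psi$. The Arnoldi–Galerkin method finds an $\epsilon$-solution in $O(\Psi+\kappa\ln(\kappa/\epsilon))$ evaluations.*

**Proof.** Assume $b\ne0$ and start the Arnoldi process from $b$. Let $H_k$ be its $k\times k$ Hessenberg matrix and $c_1,c_2,\dots$ its subdiagonal entries. If some $c_k$ vanishes, the method has found $x^*$.

The product of any $l$ of the $c_i$ is a triangular minor of a Hessenberg matrix of the process, so it is at most $\prod_{j\le l}s_j(J)\le e^\Psi L^l$. Hence at most $\Psi$ of the $c_i$ exceed $eL$. Fix $k$ with $0<c_k\le eL$.

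For $\operatorname{Re}z>-\mu/2$, let $x(z)$ solve $(J+z)x=b$, and let $y(z)$ be its Galerkin approximation in the complexified $k$th Krylov space. The residual of $y(z)$ has norm

$$\varrho(z)=\frac{\|b\|c_1\cdots c_k}{|\det(H_k+z)|}\le eL\|y(z)\|.$$

Since $x(z)=x^*-z(J+z)^{-1}x^*$,

$$X:=\|x(z)\|\le R(1+2|z|/\mu)\le4R|z+\mu|/\mu.$$

The residual is orthogonal to $y(z)$, so $\frac\mu2\|y(z)-x(z)\|^2\le\varrho X$. It follows that $\varrho\le eL(X+\sqrt{2\varrho X/\mu})$, and hence $\varrho\le21\kappa LX$. Thus

$$u(z)=\ln\big(84\kappa^2R|z+\mu|/\varrho(z)\big)$$

is nonnegative and harmonic on the half-plane.

We have $\|b\|\le Le^\Psi R$ and $|\det(H_k+eL)|\ge(eL)^k$, so $u(eL)\ge k-2\Psi$. Harnack's inequality for a half-plane gives

$$u(0)\ge\frac{\mu/2}{eL+\mu/2}\,u(eL)\ge\frac{k-2\Psi}{7\kappa}.$$

Therefore $\|y(0)-x^*\|\le\varrho(0)/\mu\le84\kappa^2R\,e^{-(k-2\Psi)/(7\kappa)}$. Among any $\lfloor\Psi\rfloor+1$ consecutive indices, one has $c_k\le eL$, which completes the proof. □

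### 4.2. Nonlinear Problems

Fix integers $r\ge0$, $K\ge6(r+1)$ and $T\ge1$. We construct a monotone map that reveals one coordinate per evaluation and has only $O(r\ln K)$ singular values much larger than $1/(r+1)$.

Put $\rho=1-1/K$ and $w_i=\rho^{i-1}$. For $\pi\in R^{T+1}$, define

$$S_i=\sum_{j\ge i}\pi_j,\qquad Z_i=S_i+\frac{w_i}K,\qquad\mathcal P=\Big\{\pi:\ 1=\frac{S_1}{w_1}\ge\frac{S_2}{w_2}\ge\dots\ge\frac{S_{T+1}}{w_{T+1}}\ge0\Big\}.$$

The set $\mathcal P$ is a compact convex set of probability vectors.

For $r\ge1$, let $W(p,z)=pz^2/(z+rp)$ for $p\ge0$ and $z>0$. Its derivatives include

$$W_p=\frac{z^3}{(z+rp)^2},\quad W_z=p-\frac{r^2p^3}{(z+rp)^2},\quad W_{pp}=-\frac{2rz^3}{(z+rp)^3},\quad W_{zz}=\frac{2r^2p^3}{(z+rp)^3}.$$

For $i\le T$, let $a_i$, $b_i$ and $D_i$ be the values of $W_p$, $W_z$ and $-W_{pp}$ at $(\pi_i,Z_{i+1})$. For $r=0$, use $a_i=Z_{i+1}$, $b_i=0$ and $D_i=1/2$ instead. In both cases set $a_{T+1}=0$. Then

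$$0\le a_i\le Z_{i+1},\qquad0\le b_i\le\pi_i\qquad(i\le T).$$

Define $\Gamma:\mathcal P\to R^{T+1}$ by

$$\Gamma_i=-a_i+\sum_{j<i}\Big(b_j+\frac{w_j}K\Big),\qquad\text{so that}\qquad\Gamma_{i+1}-\Gamma_i=a_i-a_{i+1}+b_i+\frac{w_i}K.\tag{14}$$

**Lemma 5.** *If $\pi\in\mathcal P$ and $\sum_ih_i=0$, then $\langle h,\Gamma'(\pi)h\rangle\ge\sum_{i\le T}D_ih_i^2$. Moreover,*

$$\sum_{i\le T}\ln^+\frac{r+1}{2D_i}\le3r\ln(K+1).\tag{15}$$

**Proof.** Put $H_i=\sum_{j\ge i}h_j$. Then

$$\langle\Gamma,h\rangle=\sum_{i\le T}\big(-a_ih_i+(b_i+w_i/K)H_{i+1}\big).$$

For $r=0$, the derivative in direction $h$ is $-\sum_{i\le T}h_iH_{i+1}=\frac12\|h\|^2$, and (15) is trivial. For $r\ge1$, the mixed derivatives of $W$ cancel, as they do in the monotone operator of any saddle function [18]. What remains is

$$\sum_{i\le T}\big(-W_{pp}h_i^2+W_{zz}H_{i+1}^2\big)\ge\sum_{i\le T}D_ih_i^2.$$

Now let $\theta_i=Z_i/w_i$. This sequence is nonincreasing and lies in $[1/K,1+1/K]$. Bernoulli's inequality and $Z_{i+1}+\pi_i\le Z_i$ give

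$$\frac1{D_i}=\frac{(1+r\pi_i/Z_{i+1})^3}{2r}\le\frac{\rho^{-3r}}{2r}\Big(\frac{\theta_i}{\theta_{i+1}}\Big)^{3r}\le\frac2{r+1}\Big(\frac{\theta_i}{\theta_{i+1}}\Big)^{3r}.$$

Here we used $\rho^{-K}\le4$ and $K\ge6r$. Taking logarithms and telescoping proves (15). □

For $\xi\in R^T$, set $\xi_{T+1}=0$, and let $\pi(\xi)\in\mathcal P$ solve the variational inequality

$$\langle\Gamma(\pi(\xi))-\xi,\ \pi-\pi(\xi)\rangle\ge0\qquad\text{for all }\pi\in\mathcal P.\tag{16}$$

A solution exists by Brouwer's theorem. By Lemma 5, $\Gamma$ is strongly monotone on $\mathcal P$, so the solution is unique and Lipschitz in $\xi$. Let $F(\xi)$ consist of its first $T$ coordinates.

For $1\le t\le T$, define $F^{(t)}$ in the same way, with $\mathcal P$ replaced by its face $\{S_{t+1}=0\}$. This map depends only on $\xi_1,\dots,\xi_t$, and its coordinates beyond $t$ vanish.

**Lemma 6.**

*(a) If $\xi_t\ge\xi_{t+1}\ge\dots\ge\xi_{T+1}$, then $F(\xi)=F^{(t)}(\xi)$.*

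*(b) The point $\hat\xi=-3(w_1,\dots,w_T)$ satisfies $\hat\xi/(3K)+F(\hat\xi)=0$.*

*(c) Let $F_\beta$ be the convolution of $F$ with a smooth probability density supported in the ball of radius $\beta$ about the origin. For all sufficiently small $\beta$, the map $F_\beta$ is monotone and $\psi_{4/(r+1)}(F_\beta'(\xi))\le3r\ln(K+1)$ for every $\xi$.*

**Proof.** (a) Let $l$ be the largest index with $S_l>0$ at $\pi(\xi)$, and suppose that $l>t$. Moving a little mass from coordinate $l$ to coordinate $l-1$ keeps the point in $\mathcal P$. Thus (16) gives

$$\Gamma_l-\Gamma_{l-1}\le\xi_l-\xi_{l-1}\le0.$$

If $l\le T$, then $a_l\le Z_{l+1}=w_{l+1}/K$. If $l=T+1$, then $a_l=0$. In both cases (14) gives $\Gamma_l-\Gamma_{l-1}>0$, a contradiction. Hence $\pi(\xi)$ lies on the face, and it solves the variational inequality there.

(b) Let $\hat\pi\in\mathcal P$ have $S_i=w_i$ for all $i$. For $i\le T$, we have $\hat\pi_i=w_i/K$ and $Z_{i+1}=(1-K^{-2})w_i$. By homogeneity, $a_i=\alpha w_i$ for a single $\alpha\in[0,1]$. So (14) gives

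$$\Gamma_{i+1}-\Gamma_i\le3w_i/K\quad(i<T),\qquad\Gamma_{T+1}-\Gamma_T\le3w_T.$$

The right sides are the increments of $\hat\xi$, so the coordinates of $\Gamma(\hat\pi)-\hat\xi$ are nonincreasing. Every $\pi\in\mathcal P$ has $S_1=1$ and $S_i\le w_i$. Summation by parts now verifies (16) with $\pi(\hat\xi)=\hat\pi$.

(c) Fix $\xi$, and let $D$ be the diagonal matrix of the numbers $D_i$ at $\pi(\xi)$. Each $D_i$ is positive and continuous on the compact set $\mathcal P$, and $\pi(\cdot)$ is Lipschitz. Thus, for small $\beta$ independent of $\xi$, Lemma 5 and (16) give

$$\langle\xi'-\xi'',F(\xi')-F(\xi'')\rangle\ge\tfrac12\|D^{1/2}(F(\xi')-F(\xi''))\|^2$$

for all $\xi',\xi''$ within $2\beta$ of $\xi$. Average over the convolution, apply Jensen's inequality, and pass to the derivative $B=F_\beta'(\xi)$. We obtain

$$\langle h,Bh\rangle\ge\tfrac12\|D^{1/2}Bh\|^2\qquad\text{for all }h.$$

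Hence $F_\beta$ is monotone. The Cauchy–Schwarz inequality also gives $B=2D^{-1/2}CD^{-1/2}$ with $\|C\|\le1$. The product of the $l$ largest singular values is submultiplicative, since it is the norm of the $l$th exterior power. Therefore

$$\prod_{j\le l}s_j(B)\le\prod_{j\le l}s_j(2D^{-1})\qquad\text{for all }l.$$

Now (2) and (15) prove the claim. □

It remains to hide the coordinates. We do so by a random rotation, a standard device in oracle lower bounds [9,19].

**Theorem 3.** *Let $\kappa=L/\mu\ge162$, $\Psi\ge0$, $R>0$ and $0<\epsilon\le1/64$. For all sufficiently large $n$, there is a probability distribution on infinitely differentiable, $\mu$-strongly monotone maps satisfying (3) and $\|x^*\|\le R$ with the following property. Every randomized algorithm that makes at most*

$$10^{-3}\Big(1+\frac{\Psi}{\ln(\kappa(1+\Psi))}\Big)\kappa\ln\frac1\epsilon\tag{17}$$

*queries returns an $\epsilon$-solution with probability at most $1/10$. Queries may be made anywhere in $R^n$, and each may return $G$ and all its derivatives.*

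**Proof.** *Parameters.* Choose

$$r=\Big\lfloor\frac{\Psi}{3\ln(\kappa(1+\Psi))}\Big\rfloor,\qquad K=\Big\lfloor\frac{\kappa(r+1)}{27}\Big\rfloor,\qquad M=\Big\lfloor\frac K4\ln\frac1\epsilon\Big\rfloor,\qquad T=M+K.$$

Then $K\ge6(r+1)$ and $3r\ln(K+1)\le\Psi$. Moreover,

$$K\ge\frac{\kappa(r+1)}{54},\qquad r+1\ge\frac14\Big(1+\frac\Psi{\ln(\kappa(1+\Psi))}\Big).$$

So an algorithm obeying (17) makes at most $M$ queries, and we may assume that it makes exactly $M$. After rescaling $x$ and $G$, we may also assume that $\mu=1/(3K)$ and $R=2\|\hat\xi\|$. Then $L\ge9/(r+1)$.

*The map.* Let $u_1,\dots,u_T$ be a uniformly random orthonormal family in $R^n$. With $\beta>0$ to be chosen, define

$$\xi_i(x)=\langle u_i,x\rangle+8\beta(T+1-i)\sqrt{1+\|x\|^2},\qquad G(x)=\mu x+\sum_{i=1}^TF_{\beta,i}(\xi(x))\nabla\xi_i(x).$$

The second term in $\xi_i$ will handle queries of large norm. Writing $\Xi=\xi'(x)$, we have

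$$J(x)=\mu I+\Xi^TF_\beta'(\xi(x))\Xi+\sum_iF_{\beta,i}(\xi(x))\nabla^2\xi_i(x).$$

The coordinates of $F_\beta$ are nonnegative and sum to at most one. The last term is therefore positive semidefinite, with norm at most $8\beta T$. Also $\|\Xi\|\le1+8\beta T^{3/2}$.

For small $\beta$, it follows that $G$ is $\mu$-strongly monotone and $s_j(J)\le2\mu+2s_j(F_\beta')$, where $s_j(F_\beta')=0$ for $j>T$. Since $2\mu+8/(r+1)\le L$, Lemmas 1(b) and 6(c) establish (3).

Put $\hat x=\sum_i\hat\xi_iu_i$. By Lemma 6(b) and the Lipschitz continuity of $F$, we have $\|G(\hat x)\|\to0$ as $\beta\to0$, uniformly in $n$ and in the orthonormal family. Fix $\beta$, independently of both, so small that in addition

$$\|x^*-\hat x\|\le\|G(\hat x)\|/\mu\le\epsilon R,\qquad2\beta\sqrt T\le\epsilon.\tag{18}$$

In particular, $\|x^*\|\le R$.

*The information in a query.* Define $G^{(t)}$ like $G$, with $F^{(t)}$ in place of $F$. It depends only on $u_1,\dots,u_t$. Suppose that

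$$|\langle u_i,x\rangle|\le\beta\|x\|\qquad\text{for all }i\ge t.\tag{19}$$

Then $\xi_i(x)-\xi_{i+1}(x)\ge6\beta$ for $t\le i\le T$. By Lemma 6(a), $F=F^{(t)}$ within distance $2\beta$ of $\xi(x)$. Hence $G=G^{(t)}$ near $x$.

Fix the random choices of the algorithm. Consider an auxiliary run in which its $t$th query $x_t$ is answered using $G^{(t)}$, and call the output $x_{M+1}$. In this run, $x_t$ depends only on $u_1,\dots,u_{t-1}$. Given these vectors, each $u_i$ with $i\ge t$ is uniform on the unit sphere of their orthogonal complement. Markov's inequality gives

$$\Pr\big(|\langle u_i,x_t\rangle|>\beta\|x_t\|\big)\le\frac1{\beta^2(n-T)}.$$

If $n\ge T+10T^2/\beta^2$, then with probability at least $9/10$ every $x_t$ satisfies (19). On this event, induction on $t$ shows that the true run equals the auxiliary run.

*The error.* Suppose that this event occurs and that $\|x_{M+1}-x^*\|\le\epsilon R$. Then $\|x_{M+1}\|\le2R$. Projecting onto the span of $u_{M+1},\dots,u_T$ and using (18) and (19), we get

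$$\Big(\sum_{i>M}\hat\xi_i^2\Big)^{1/2}\le2\epsilon R+2\beta R\sqrt T\le3\epsilon R.$$

On the other hand, $\rho^M\ge4^{-M/K}>\sqrt\epsilon\ge8\epsilon$, so

$$\Big(\sum_{i>M}\hat\xi_i^2\Big)^{1/2}\ge\rho^M\sqrt{1-\rho^{2K}}\,\frac R2\ge\frac38\rho^MR>3\epsilon R.$$

This contradiction shows that the algorithm fails on the event. Averaging over its random choices completes the proof. □

## 5. Conclusions

For monotone systems satisfying (3), we have determined the dimension-free evaluation complexity up to one logarithmic factor when $\kappa\ge162$ and $\epsilon\le1/64$. The existence of a suitable direction matrix of measure $n+\Psi$ at each point can be exploited, without finding that matrix, at a cost of $O(1+\Psi)$ evaluations per step. For linear strongly monotone systems this cost is paid only once. For nonlinear systems it recurs, up to a logarithm, even if Jacobians are supplied. The same algorithm handles large outliers of one sign in indefinite symmetric systems.

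The results concern evaluations only. The constants are large, the algorithm uses exact Gaussian centroids in dimension $O(1+\Psi)$, and we make no claim about its practical speed. Singular values below $\mu$ are not treated. The lower bound is proved for general monotone maps, so it does not establish optimality for saddle point systems or for the class in Theorem 2. Those two questions remain open, as does the logarithmic gap between Theorems 1 and 3.
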